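# Tight bounds on the unobserved leakage of guard page defenses against stationary Heartbleed-like attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adaptive guard page defense observes segmentation faults, but it does not observe how much data an over-read copied before it was stopped. This paper determines how well the hidden leakage can be minimized from faults alone. We consider contiguous over-reads on a heap of $n$ chunks that is re-randomized in every defense cycle, where the data copied before a fault reaches the attacker. Guarding the whole heap costs as much as leaking $\lambda\ge16$ chunks. Fault reports have delay at most $\tau$ and mean error at most $\epsilon$. Against stationary attacks, we give a defense whose regret over $N$ cycles, relative to the best of all guard layouts, is**

$$O\big(\sqrt\lambda\,\min\{N,\;N^{2/3}+\tau+N\sqrt\epsilon\}\big).$$

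**For a given $\lambda$, the bound depends on neither the heap size nor the over-read lengths. It is optimal up to an absolute constant when $n\ge8\sqrt\lambda N^{1/3}$. Against adaptive attacks the same law holds up to logarithms, with $\sqrt{\tau N}$ in place of $\tau$. With exact reports and bounded delay, learning which guard was hit leaves the exponent at $2/3$, whereas logging the length of the faulting request lowers it to $1/2$, up to logarithms.**

***Index Terms*—Adaptive Defense, Buffer Over-read Attacks, Guard Pages, Partial Monitoring**

## I. Introduction

A buffer over-read such as Heartbleed returns the memory that follows a vulnerable buffer. While the vulnerability is unknown, a server can limit the loss by placing inaccessible guard pages on the heap. Existing defenses fall into two categories. The first fixes a guard density in advance, as in HeapTherapy [2] and Guarder [3]. The second learns where to put guards. Hu, Chen, Zhu and Liu [1] combine a randomizing allocator, a handler that lets the server survive faults, and a bandit algorithm called UCB-Z. They bound a damage defined by the numbers of faults and guards.

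A fault, however, does not say how much was lost. A read that is stopped after a thousand chunks raises the same fault as a read that is stopped at once. In fact, when all layouts are available, the best response in the sense of [1] can disclose about half of every request, however its weights are chosen (Proposition 1). Leakage has been assessed offline [4], but it is not part of the online feedback in [1].

This raises a question: *can a defender that sees only faults do almost as well, in data actually leaked, as one that knows the attack?* There are two difficulties. First, the defender never observes its loss, not even with noise. Second, saving guards requires sparse layouts, which give the rarest faults and are the most exposed to long reads.

The problem is a partial monitoring game [5] with $2^{n-1}$ actions, and the general bounds for such games depend on their size. Two specific problems also have a loss that is an integral of the observed signal. For social welfare, Cesa-Bianchi, Colomboni and Kasy [6] obtain the exponent $2/3$, which improves to $1/2$ in their stochastic concave case. Our loss is convex in the guard density, yet the exponent remains $2/3$.

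The closest work is that of Kolobov, Bubeck and Zimmert [7] on cache synchronization. They use convexity in the refresh rate, occasional probes and log-barrier mirror descent to obtain regret $O(UN^{2/3})$ times a logarithmic factor, where $U$ bounds the cost samples. Here the corresponding sample is the fault bit multiplied by the guard spacing. Capping the spacing at $G$ turns a bound of their form into $GN^{2/3}+\lambda N/G$, which is at least of order $\sqrt\lambda N^{5/6}$. Our second algorithm borrows their three ideas and removes this dependence on the spacing.

**Contribution.** We determine the minimax regret against stationary attacks on large heaps, jointly in the horizon, guard price, delay and error, with no logarithmic gap. Against adaptive attacks we determine it up to logarithms. We also identify a change to the fault handler that improves the exponent. The results are theoretical, and the constants are large and not optimized.

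Section II states the problem, and Section III presents the defenses. Section IV compares them with UCB-Z and with all possible defenses. Section V concludes, and Appendix A contains the proofs.

## II. Background and Problem Statement

### A. Heartbleed-like Attacks

In the server of [1], buffers are redistributed uniformly over equal chunks in every defense cycle. Each chunk is followed by a page that can be turned into a guard. On a fault, the handler skips the rest of the copy and the server continues. We accordingly assume that the data already copied reaches the attacker.

As in the experiments of [1], all requests of a cycle start from the same vulnerable buffer. The distinct chunks disclosed are then those reached by the longest request, and the fault count is positive exactly when that request faults. We therefore describe a cycle by one length and one fault bit. Our defenses need only this bit. Our lower bounds also apply to counts, since the attacker may give all requests of a cycle the same length.

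### B. Problem Statement

*1) Attack Model:* In cycle $t$ the attacker asks for the $\ell_t\in\{0,\dots,n\}$ chunks after the vulnerable one, without seeing the current layout. The attack is *stationary* if the $\ell_t$ are IID with an unknown distribution. It is *adaptive* if $\ell_t$ may depend on all earlier cycles.

*2) Server:* The heap has $n$ chunks and ends in a permanent guard. The vulnerable chunk is uniform and is drawn independently in each cycle.

*3) Defense Action:* A layout $d=(g_1,\dots,g_K)$ has $K$ guards, which cut the heap into *gaps* of $g_i\ge1$ chunks with $\sum_i g_i=n$. It is *balanced* if its gaps differ by at most one.

*4) Damage and Feedback:* Let $R$ be the number of chunks between the vulnerable chunk and the next guard. A read of length $\ell$ leaks $\min(\ell,R)$ chunks, and its fault bit is $B=\mathbf 1_{\{\ell>R\}}$. Each guard costs $\lambda/n$, where $\lambda\ge16$. Put

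$$\sigma=\sqrt\lambda,\qquad h(k)=\frac{k(k+1)}2,\qquad \psi_\ell(g)=\sum_{r=0}^{g-1}\min(\ell,r).$$

The fault probability and the expected damage are

$$p(d,\ell)=\frac1n\sum_i\min(\ell,g_i),\qquad D(d,\ell)=\frac1n\sum_i\big(\psi_\ell(g_i)+\lambda\big).$$

The defender receives a report $Y_t\in[0,1]$, labeled with $t$, before cycle $t+\tau+1$. Given the earlier cycles, $\ell_t$ and the defender's choices in cycle $t$, we assume $\mathbb E|Y_t-B_t|\le\epsilon$, where $\epsilon\in[0,1]$. This allows uniformly bounded errors as in [1], and also spurious faults of probability $\epsilon$.

*5) Problem Formulation:* The defender knows $n,\lambda,\tau,\epsilon$ and seeks to minimize

$$\mathrm{Reg}(N)=\mathbb E\sum_{t=1}^N D(d_t,\ell_t)-\min_d\mathbb E\sum_{t=1}^N D(d,\ell_t).$$

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

## III. Defense Design

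### A. Layouts and Probes

Balanced layouts are optimal for every attack.

**Lemma 1.** *Let $d$ have $K$ guards and let $\rho=K/n$. Then $p(d,\ell)\le\min(1,\ell\rho)$ and*

$$D(d,\ell)\ge f_\ell(K):=\lambda\rho+\sum_{j=1}^{\ell}(1-j\rho)_+ .$$

*Both are equalities if $d$ is balanced. The function $f_\ell$ is convex, and its derivative in $\rho$ is $\lambda-h(\min(\ell,\lfloor1/\rho\rfloor))$ almost everywhere. It is nondecreasing for $K\ge n/\sigma$. If $n>\sigma$, then $f_\ell(\lceil n/\sigma\rceil)\le2.5\sigma$.*

Thus some optimal layout is balanced, with $K^*\le\lceil n/\sigma\rceil$ guards. If $n\le\sigma$, a single guard is always optimal and our defenses deploy it. We assume $n>\sigma$ from now on.

The derivative in Lemma 1 depends on a second moment of the length, while the faults of a sparse layout reveal only a first moment. The defender must therefore sometimes deploy denser layouts, which we call *probes*.

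For $1\le r\le n$, set $r_0=r$, $q_i=\lfloor n/r_i\rfloor$ and $r_{i+1}=n-q_ir_i$, stopping when the remainder is zero. This is the Pierce expansion of $r/n$ [8]. The probe $A_{r,i}$ has $q_i$ gaps of size $r_i$, and one gap of size $r_{i+1}$ if $r_{i+1}>0$. Let $K_{r,i}$ be its number of guards, and let $w_{r,i}=n/(q_0\cdots q_i)$.

**Lemma 2.** *All gaps of $A_{r,i}$ are at most $r$, and for every $\ell$,*

$$\sum_i(-1)^iw_{r,i}\,p(A_{r,i},\ell)=\min(\ell,r).$$

*Moreover,*

$$\sum_i w_{r,i}\le4r,\qquad \sum_i w_{r,i}\frac{K_{r,i}}n\le6,\qquad \sum_i w_{r,i}\,p(A_{r,i},\ell)\le6\min(\ell,r).$$

### B. Algorithms

Algorithm 1 is for stationary attacks. It estimates the damage of all guard counts within a factor 16 of the current one. It then picks the best count after adding a small bonus for more guards. The bonus lets it recover when noise has made the layout too sparse. The constant $C_1\ge1$ is fixed in the proof.

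**Algorithm 1 (stationary attacks).** Set $K=\lceil n/\sigma\rceil$. If $C_1\sqrt\epsilon>1$, deploy the balanced layout with $K$ guards forever. Otherwise set $m=\max(\tau,\lceil C_1^3\rceil)$ and repeat the following epoch.

1. Set $\kappa=C_1\max(m^{-1/3},\sqrt\epsilon)$, $x=\sigma K/n$ and $G=\min(n,\lceil16n/K\rceil)$. Let $\mathcal W$ be the set of integers in $[\max(K/16,\kappa n/\sigma),\ \min(16K,n)]$.
2. In each of $m$ cycles, deploy $A_{r,i}$, for $1\le r<G$, with probability $\kappa w_{r,i}/(2G^2x)$. With the remaining probability, deploy the balanced layout with $K$ guards.
3. Deploy that balanced layout for $m$ more cycles, while the reports arrive.
4. For $g\le G$, set $\hat\psi(g)=\frac{2G^2x}{\kappa m}\sum(-1)^{i_t}Y_t$, where the sum is over this epoch's probes $A_{r_t,i_t}$ with $r_t<g$.
5. For $K'\in\mathcal W$, let $\hat D(K')=\frac1n\sum_j(\hat\psi(g_j)+\lambda)$, summed over the balanced gaps for $K'$.
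6. Replace $K$ by a minimizer of $\hat D(K')-\sigma\kappa\ln K'$ over $\mathcal W$, and double $m$.

Algorithm 2 is for adaptive attacks. It is log-barrier mirror descent, as in [7], with an added drift toward denser layouts that absorbs report errors. Delays are handled by interleaving copies of the learner, an idea from [9].

**Algorithm 2 (adaptive attacks).** Put $b=\max(\tau,1)$ and

$$\kappa=\max\Big\{\Big(\frac{\ln N}{N}\Big)^{1/3},\Big(\frac{b\ln N}{N}\Big)^{1/2},\sqrt\epsilon\Big\},\qquad v=\frac1\kappa,\qquad \eta=\frac{c_1\kappa}{\max(v,b)},$$

where $c_1$ is a small absolute constant. If $\kappa>1/4$, always deploy the balanced layout with $\lceil n/\sigma\rceil$ guards. Otherwise two copies act in alternating blocks of $b$ cycles. Each holds a number $x\in I=[\max(\kappa,\sigma/n),3]$, initially 1, and does the following in each cycle of its block.

1. Set $K=\lfloor nx/\sigma\rfloor$. Draw $\rho'$ uniformly from $[K/n,(K+1)/n]$ and set $g=\lfloor1/\rho'\rfloor$. Put $\alpha_g=g$, and $\alpha_r=-1$ for $1\le r<g$.
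2. For $r\le g$, deploy $A_{r,i}$ with probability $\kappa x|\alpha_r|w_{r,i}/(24\lambda)$. In that case set $\hat H_t=24(-1)^i\,\mathrm{sgn}(\alpha_r)Y_t/(\kappa x)$.
3. With the remaining probability, deploy a balanced layout with $K$ or $K+1$ guards, randomized to have mean $nx/\sigma$. In that case set $\hat H_t=0$.

The reports arrive before the copy's next block. It then computes

$$u=\eta\sum_{t\in\text{block}}\big(x(1-\hat H_t)-24\kappa\big)$$

and replaces $x$ by the point of $I$ nearest to $x/(1+u)$.

### C. Mathematical Analysis

**Theorem 1.** *For all $n$, $N$, $\tau$, $\epsilon$ and $\lambda\ge16$, and every stationary attack, Algorithm 1 satisfies*

$$\mathrm{Reg}(N)\le C\sqrt\lambda\,\min\{N,\;N^{2/3}+\tau+N\sqrt\epsilon\}.$$

**Theorem 2.** *For $\lambda\ge16$, a known horizon $N\ge2$ and every adaptive attack:*

*(a) Algorithm 2 satisfies*

$$\mathrm{Reg}(N)\le C\sqrt\lambda\,\big(N^{2/3}\ln^{1/3}N+\sqrt{\tau N\ln N}+N\sqrt\epsilon\big).$$

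*(b) Suppose that reports are exact and include $\ell_t$ whenever a fault occurs. Then the variant in Section III-D satisfies $\mathrm{Reg}(N)\le C\sqrt{\lambda(\tau+1)N\ln N}$.*

### D. Server Modification

Theorem 2(b) requires the handler to log the requested length of the faulting copy. Nothing is logged for reads that do not fault.

With this information Algorithm 2 needs no probes and always executes step 3. Define

$$H_t=\frac1\lambda\,\mathbb E_{\rho'}\,h(\min(\ell_t,g)).$$

The defender sets $\hat H_t=H_t/p(d_t,\ell_t)$ after a fault and $\hat H_t=0$ otherwise. It uses $v=1$ and $\kappa=(b\ln N/N)^{1/2}$.

## IV. Evaluation

**Comparison with UCB-Z.** The utility in [1] is $W_r$ times the number of faults minus $W_c$ times the number of guards.

**Proposition 1.** *Suppose all layouts are available and every request has the same length $\ell$, where $\ell$ divides $n$. For all $W_r,W_c>0$, every layout that maximizes this expected utility leaks at least $(\ell-1)/2$ chunks per cycle in expectation.*

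*Proof.* The balanced layout with $n/\ell$ guards already stops every request with a fault. A maximizer therefore has $\rho\le1/\ell$. By Lemma 1 it leaks at least $\sum_{j\le\ell}(1-j/\ell)=(\ell-1)/2$. ∎

The optimal damage is at most $2.5\sqrt\lambda$. For $\ell\gg\sqrt\lambda$, converging to the best utility thus gives linear regret in damage, and no choice of weights repairs this.

**Comparison with All Defenses.** The next theorem shows that each term in our bounds is needed.

**Theorem 3.** *Let $\lambda\ge16$, $n\ge5\sigma$ and $N\ge1$. For every defense there are attacks, with admissible reports, that force the following.*

*(a) $\mathrm{Reg}(N)\ge c\sigma N^{2/3}$ for a stationary attack with lengths at most $2\lceil\sigma\rceil$. This holds even if reports are immediate and exact and identify the guard that was hit.*

*(b) $\mathrm{Reg}(N)\ge c\sigma\min(\tau,N)$ for a stationary attack.*

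*(c) $\mathrm{Reg}(N)\ge c\sigma N\sqrt\epsilon$ for a stationary attack, provided $\epsilon>0$ and $n\ge8\sigma/\sqrt\epsilon$.*

*(d) $\mathrm{Reg}(N)\ge c\sigma\sqrt{N\min(\tau+1,N)}$ for a possibly nonstationary attack, even if every report reveals $\ell_t$.*

If $n\ge8\sigma N^{1/3}$, then either (c) applies or $N\sqrt\epsilon\le N^{2/3}$. Hence on such heaps the minimax regret against stationary attacks is

$$\Theta\big(\sqrt\lambda\,\min\{N,\;N^{2/3}+\tau+N\sqrt\epsilon\}\big).$$

On the same heaps, and for $\tau\le N$, both parts of Theorem 2 are tight up to logarithms.

## V. Conclusion

In the model of Section II, one fault bit per cycle suffices to minimize leakage that is never observed. The price is regret of order $N^{2/3}$. Report errors enter through their square root, so even rare spurious faults matter. Delay is additive for stationary attacks and multiplies the horizon for adaptive ones. Whether the logarithms in Theorem 2 are necessary remains open, as does the case of a handler that discards the partial reply.

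## References

[1] Z. Hu, P. Chen, M. Zhu and P. Liu, "A co-design adaptive defense scheme with bounded security damages against Heartbleed-like attacks," *IEEE Trans. Inf. Forensics Security*, 2021.

[2] Q. Zeng, M. Zhao and P. Liu, "HeapTherapy: An efficient end-to-end solution against heap buffer overflows," *DSN*, 2015.

[3] S. Silvestro, H. Liu, T. Liu, Z. Lin and T. Liu, "Guarder: A tunable secure allocator," *USENIX Security*, 2018.

[4] J. Wang, M. Zhao, Q. Zeng, D. Wu and P. Liu, "Risk assessment of buffer 'Heartbleed' over-read vulnerabilities," *DSN*, 2015.

[5] G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári, "Partial monitoring—classification, regret bounds, and algorithms," *Math. Oper. Res.*, 2014.

[6] N. Cesa-Bianchi, R. Colomboni and M. Kasy, "Adaptive maximization of social welfare," arXiv:2310.09597.

[7] A. Kolobov, S. Bubeck and J. Zimmert, "Online learning for active cache synchronization," *ICML*, 2020.

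[8] T. A. Pierce, "On an algorithm and its use in approximating roots of algebraic equations," *Amer. Math. Monthly*, 1929.

[9] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[10] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have

$$\Pr\{R\ge j\}=\frac1n\sum_i(g_i-j)_+\ge(1-j\rho)_+ .$$

Equality holds for balanced gaps, since then the numbers $g_i-j$ never have opposite signs. The expected leak is $\sum_{j=1}^\ell\Pr\{R\ge j\}$, and $p=1-\Pr\{R\ge\ell\}$. This proves the two inequalities.

Convexity and the derivative follow term by term. Since $h(k)\le k^2$, the derivative is nonnegative for $\rho\ge1/\sigma$. Finally, $\sum_{j\ge1}(1-j\rho)_+\le1/(2\rho)$. At $K=\lceil n/\sigma\rceil$ the leak is therefore at most $\sigma/2$, and the guard cost is at most $\sigma+\lambda/n\le2\sigma$. ∎

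*Proof of Lemma 2.* The $r_i$ decrease, and

$$n\,p(A_{r,i},\ell)=q_i\min(\ell,r_i)+\min(\ell,r_{i+1}).$$

The alternating sum therefore telescopes to $\min(\ell,r)$.

Since $n=q_ir_i+r_{i+1}>(q_i+1)r_{i+1}$, we have $q_i\ge2$ for $i\ge1$. Hence $\sum_iw_{r,i}\le2n/q_0\le4r$. Using $K_{r,i}\le2q_i$,

$$\sum_iw_{r,i}\frac{K_{r,i}}n\le2\Big(1+\frac2{q_0}\Big)\le6.$$

The last bound follows from $p(A_{r,i},\ell)\le\min(\ell,r)K_{r,i}/n$. ∎

### B. Proof of Theorem 1

If $C_1\sqrt\epsilon>1$, Lemma 1 gives regret at most $2.5\sigma N$, which suffices. Otherwise $\kappa\le1$, and $\kappa$ never increases. The definition of $\mathcal W$ maintains $x\ge\kappa$. By Lemma 2, the probe probabilities sum to at most $\kappa/x\le1$.

Divide all damages by $\sigma$. Let $L$ have the attack's distribution. Put $f=\mathbb Ef_L/\sigma$ and $\Delta(K')=f(K')-f(K^*)$.

Fix an epoch and condition on its past. Write $\rho=K/n$, so that $x=\sigma\rho$ and $1/\rho\le G\le17/\rho$. The balanced gaps for every $K'\in\mathcal W$ are at most $G$. Define

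$$V=\frac{\mathbb E\min(L,1/\rho)^2}{\lambda},\qquad \Gamma=\begin{cases}(f(8K)-f(16K))_+&\text{if }16K\le n,\\0&\text{otherwise.}\end{cases}$$

**Step 1: long reads force a steep damage curve.** We claim that

$$\Gamma\le\Delta(K),\qquad V\le C(1+\Gamma/\kappa).\tag{1}$$

If $\Gamma>0$, convexity gives $f(K)\ge f(8K)$, which proves the first inequality.

If $16K>n$, then $V\le256/\lambda\le16$. Otherwise let $J=\lfloor1/(16\rho)\rfloor\ge1/(32\rho)$. Keeping only the terms $j\le J$ in Lemma 1,

$$\sigma\Gamma\ge-8\lambda\rho+8\rho\,\mathbb Eh(\min(L,J))\ge\lambda\rho\,(V/256-8).$$

Thus $V\le256(8+\Gamma/x)$, and $x\ge\kappa$ gives (1).

**Step 2: probes are cheap.** By Lemma 2, their expected guard cost per cycle is at most

$$\frac{\kappa}{2G^2x}\cdot6G\sigma\le3\kappa.$$

For a length $\ell$, a probe leaks at most $\min(\ell,G)$ chunks, while the current layout leaks at least $(\ell-\rho\ell^2)_+$. Considering $\ell\le1/\rho$ and $\ell>1/\rho$ separately, the excess is at most $17\rho\min(\ell,1/\rho)^2$. Its normalized mean is $17xV$, and it is incurred with probability at most $\kappa/x$. By (1), the normalized regret of each cycle in the epoch is at most

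$$C\big(\Delta(K)+\kappa\big).\tag{2}$$

**Step 3: the estimates are uniformly accurate.** Let

$$\xi=\max_{K'\in\mathcal W}|\hat D(K')/\sigma-f(K')|.$$

With $\psi=\mathbb E\psi_L$, we have $\xi\le(16\rho/\sigma)\max_{g\le G}|\hat\psi(g)-\psi(g)|$.

Put $M=2G^2x/\kappa$. Let $Z_t=(-1)^{i_t}MB_t$ in probe cycles, and let $Z_t=r_t=0$ in the other cycles of step 2 of the algorithm. The pairs $(r_t,Z_t)$ are IID. Lemma 2 gives

$$\mathbb E\,Z_t\mathbf 1_{\{r_t<g\}}=\psi(g),\qquad \mathbb EZ_t^2\le6MG\,\mathbb E\min(L,G)\le CMG\sigma\sqrt V.$$

Symmetrize with independent signs, which costs a factor of 2. Conditionally on the data, sort the terms by $r_t$. The sums for different $g$ are then partial sums of one martingale, so Doob's $L^2$ inequality yields

$$\mathbb E\max_g\Big|\frac1m\sum_tZ_t\mathbf 1_{\{r_t<g\}}-\psi(g)\Big|\le4\sqrt{\mathbb EZ_1^2/m}.$$

Replacing $B_t$ by $Y_t$ adds at most $M(\kappa/x)\epsilon=2G^2\epsilon$. Substituting $G\le17/\rho$ and $x=\sigma\rho$ gives

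$$\mathbb E\xi\le C\Big(\frac{V^{1/4}}{\sqrt{\kappa m}}+\frac\epsilon x\Big)\le CC_1^{-3/2}\kappa(1+V).$$

By (1), we can fix $C_1$ so large that

$$\mathbb E\xi\le\beta(\kappa+\Gamma)\le\beta\big(\kappa+\Delta(K)\big),\qquad\beta=1/3000.\tag{3}$$

**Step 4: a potential contracts.** Let

$$\Psi(K')=\big(\Delta(K')+\kappa\big)\max(1,K^*/K'),$$

and let $K^+$ be the next guard count. We show that

$$\mathbb E\Psi(K^+)\le\Psi(K)/4+C\kappa.\tag{4}$$

The selection rule gives, for every $K'\in\mathcal W$,

$$f(K^+)-f(K')\le\kappa\ln(K^+/K')+2\xi.\tag{5}$$

*Case 1: $K^*\le16K$.* If $K^*\in\mathcal W$, then (5) gives $\Delta(K^+)\le\kappa\ln256+2\xi$, and $K^*/K^+\le256$.

Otherwise $K^*<K^\circ:=\min\mathcal W$, so $K^*/K^+<1$. There are two possibilities for $K^\circ$.

- If $K^\circ=\lceil\kappa n/\sigma\rceil$, then $\Delta(K^\circ)\le\sigma(K^\circ-1)/n\le\kappa$, because more guards do not increase the leak.
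- If $K^\circ=\lceil K/16\rceil$, then $K^\circ-K^*\le K/16$ and $K-K^*\ge15K/16$. Convexity gives $\Delta(K^\circ)\le\Delta(K)/15$.

Apply (5) with $K'=K^\circ$. In all of these situations,

$$\Psi(K^+)\le\Delta(K)/15+256(8\kappa+2\xi).$$

Now (3) gives (4), since $1/15+512\beta<1/4$.

*Case 2: $K^*>16K$.* Here $16K\in\mathcal W$, and $f$ is nonincreasing on $\{1,\dots,16K\}$. Taking $K'=16K$ in (5) gives $\Delta(K^+)\le\Delta(K)+2\xi$.

It also shows that the event $E=\{K^+\le8K\}$ forces $2\xi\ge\Gamma+\kappa\ln2$. By (3) and Markov's inequality, $\Pr(E)\le4\beta$. We have $K/K^+\le1/8$ outside $E$, and $K/K^+\le16$ always. Therefore

$$\mathbb E\Psi(K^+)\le\frac{K^*}K\Big[(\Delta(K)+\kappa)\Big(\frac18+64\beta\Big)+32\,\mathbb E\xi\Big]\le\Big(\frac18+96\beta\Big)\Psi(K),$$

which proves (4).

**Step 5: summation.** Index the epochs by $k\ge0$. Lemma 1 gives $\Psi_0\le3.5$, and decreasing $\kappa$ only decreases $\Psi$. Since $\kappa_j\le2^{(k-j)/3}\kappa_k$ for $j\le k$, iterating (4) gives

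$$\mathbb E\Psi_k\le C(4^{-k}+\kappa_k).$$

By (2), every cycle has expected normalized regret at most $C$. An epoch $k\ge1$ starts within the horizon only if $m_k\le N$. The total normalized regret is thus also at most

$$Cm_0+C\sum_{k:\,m_k\le N}m_k\kappa_k\le C\big(\tau+N^{2/3}+N\sqrt\epsilon\big).\qquad∎$$

### C. Proof of Theorem 2

If $\kappa>1/4$, Lemma 1 gives regret at most $10\sigma\kappa N$. Assume $\kappa\le1/4$, and again divide damages by $\sigma$.

Let $F_t$ be the piecewise linear function with $F_t(\sigma K/n)=f_{\ell_t}(K)/\sigma$ at integers $K$. It is convex. By Lemma 1 its right derivative at $x$ is $1-H_t$, with $H_t$ as in Section III-D. Since $1\le K<n$ and $g\le n/K\le2\sigma/x$, we have $x^2H_t\le4$.

**Step 1: properties of the estimator.** Write $\mathbb E_t$ for expectation given the earlier cycles and $\ell_t$. We claim that

$$\mathbb E_tD(d_t,\ell_t)/\sigma\le F_t(x)+\kappa(1+H_t),\tag{6}$$

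$$|x\hat H_t|\le\frac{24}\kappa,\qquad |\mathbb E_t\hat H_t-H_t|\le\frac{24\kappa}x,\qquad \mathbb E_t(x\hat H_t)^2\le Cv(1+H_t).\tag{7}$$

Consider part (a). Lemma 2 gives

$$\sum_{r,i}|\alpha_r|w_{r,i}\le6g^2,\qquad \sum_{r,i}|\alpha_r|w_{r,i}K_{r,i}/n\le12g.$$

Hence the probe probability is at most $\kappa/x\le1$, and the expected guard cost of probes is at most $\kappa$.

The gaps of a probe are at most $\lfloor n/K\rfloor$, and $\psi_\ell(g)/g$ is nondecreasing in $g$. So a probe leaks no more than the balanced layout with $K$ guards. The normalized leak of that layout is at most $F_t(x)+xH_t$. This proves (6).

The first bound in (7) is immediate. Since $\sum_r\alpha_r\min(\ell,r)=h(\min(\ell,g))$, Lemma 2 makes $\hat H_t$ unbiased when reports are exact. Errors add a bias of at most $24\epsilon/x^2\le24\kappa/x$.

For the last bound, use $Y_t^2\le B_t+|Y_t-B_t|$ and Lemma 2. Given $g$, the second moment is at most

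$$\Big(\frac{24}\kappa\Big)^2\Big(\frac{\kappa\min(\ell_t,g)}\sigma+\frac{\kappa\epsilon}x\Big).$$

Now $\min(\ell_t,g)/\sigma\le1/2+h(\min(\ell_t,g))/\lambda$ and $\epsilon/x\le\kappa$. Averaging over $g$ completes (7).

In part (b) there are no probes, so (6) holds, and $\hat H_t$ is unbiased. With $s=\min(\ell_t,n/K)$, we have $H_t\le s^2/\lambda$ and $p(d_t,\ell_t)\ge sK/n$. Thus $0\le\hat H_t\le4/x^2$. It follows that $x\hat H_t\le4/\kappa$ and $\mathbb E_t(x\hat H_t)^2\le4H_t$, which gives (7).

**Step 2: one block.** Let $x^*=\sigma K^*/n\le2$. Use the shifted comparator $z=x^*+2\kappa\in I$ and the potential

$$\Phi(x)=z/x-1-\ln(z/x)\ge0.$$

Projection onto $I$ does not increase $\Phi$. By (7), $|u|\le33\eta b/\kappa\le1/2$ for small $c_1$. The updated value $x^+$ therefore satisfies

$$\Phi(x^+)-\Phi(x)\le(z/x)u-\ln(1+u)\le(z/x-1)u+u^2.$$

The conditional mean of each summand $x(1-\hat H_t)-24\kappa$ has absolute value at most $15+xH_t$. Its square is at most $C(1+H_t)$, because $x^2H_t\le4$. Apply Cauchy–Schwarz to these means and orthogonality to the martingale differences. For small $c_1$ this gives

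$$\mathbb Eu^2\le C\eta^2(b+v)\sum_t\mathbb E(1+H_t)\le\eta\kappa\sum_t\mathbb E(1+H_t).$$

In the linear term, the drift absorbs the bias, since $|z/x-1|-(z/x-1)\le2$. Hence

$$\mathbb E\,(z/x-1)u\le\eta\sum_t\mathbb E\big[(z-x)(1-H_t)+48\kappa\big].$$

Convexity and the shift of the comparator give

$$(z-x)(1-H_t)\le F_t(x^*)-F_t(x)+2\kappa-2\kappa H_t.$$

The term $-2\kappa H_t$ cancels the contributions of $H_t$ to both the variance and the probe cost. Combining the last three displays with (6),

$$\sum_{t\in\text{block}}\mathbb E\big[D(d_t,\ell_t)/\sigma-F_t(x^*)-52\kappa\big]\le\mathbb E\big[\Phi(x)-\Phi(x^+)\big]/\eta.$$

The same argument covers an incomplete final block.

**Step 3: summation.** Telescoping for each copy gives

$$\mathrm{Reg}(N)/\sigma\le52\kappa N+2\Phi(1)/\eta.$$

We have $\Phi(1)\le C\ln N$. In both parts, the choice of $\kappa$ gives $(\ln N)/\eta\le C\kappa N$. Thus $\mathrm{Reg}(N)\le C\sigma\kappa N$, as required. ∎

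### D. Proof of Theorem 3

We use two standard inequalities for probability measures [10, Lemmas 2.6 and 2.7]:

$$\int\min(dP,dQ)\ge\tfrac12e^{-KL(P\|Q)},\qquad KL(P\|Q)\le\chi^2(P\|Q).$$

**Two attacks with the same mean length.** Let $a=\lceil\sigma\rceil\le1.25\sigma$ and $\pi=\lambda/(h(a)+h(2a))$, so that $\pi\in[1/5,2/5]$. For $0<\delta\le1/20$, let $P_\pm$ give the lengths $0,a,2a$ the probabilities

$$1-2\pi\pm\delta,\qquad \pi\mp2\delta,\qquad \pi\pm\delta.$$

All of these are at least $1/10$. Both attacks have mean $\mu=3\pi a$, and $\mathbb E_\pm h(L)=\lambda\pm\delta a^2$.

The identity $\psi_\ell(g)=g\ell-h(\ell)+h((\ell-g)_+)$ yields

$$\mathbb E_\pm D(d,L)=\mu\mp\delta a^2\frac Kn+\frac1n\sum_i\mathbb E_\pm h((L-g_i)_+).$$

Let $\Delta_\pm(d)\ge0$ be the excess damage of $d$ over the optimum under $P_\pm$. Put $S(d)=\frac1n\sum_i(2a-g_i)_+^2$. Under $P_-$, compare with a single guard. Under $P_+$, compare with the balanced layout that has $\lfloor n/(2a)\rfloor\ge2$ guards. This gives

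$$\Delta_-(d)\ge\frac{S(d)}{20},\qquad \Delta_+(d)+\Delta_-(d)\ge\delta a^2\,\frac{\lfloor n/(2a)\rfloor-1}n\ge\frac{\delta a}6.\tag{8}$$

Consequently, if the two laws of $d_t$ have divergence at most 1, then

$$\mathbb E_+\Delta_+(d_t)+\mathbb E_-\Delta_-(d_t)\ge\frac{\delta a}{12e}.\tag{9}$$

**Part (a).** Guard $i$ is hit with probability $\mathbb E_\pm\min(L,g_i)/n$. The two values differ by $2\delta\theta_i/n$, where $\theta_i=\min(g_i,(2a-g_i)_+)$. For $g_i<2a$, each value is at least $g_i/(10n)$.

Considering $g_i\le a$ and $g_i>a$ separately gives $\theta_i^2/g_i\le(2a-g_i)_+^2/a$. The fault outcomes therefore contribute at most $40\delta^2S(d)/a$ to the $\chi^2$ divergence. The no-fault outcome has probability at least $1/10$, so by Cauchy–Schwarz it contributes at most ten times that amount.

By (8), the divergence of one report under $P_-$ from its law under $P_+$ is at most $8800\,\delta^2\Delta_-(d)/a$. Take $\delta=N^{-1/3}/20$. By the chain rule, the divergence of the whole history is at most

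$$22N^{-2/3}\,\mathrm{Reg}_-(N)/a.$$

Either $\mathrm{Reg}_-(N)\ge aN^{2/3}/22$, or (9) holds in every cycle. Both alternatives prove (a).

**Part (b).** Take $\delta=1/20$ and delay every report maximally. Then (9) holds in the first $\min(\tau,N)$ cycles.

**Part (c).** The first attack has $\ell_t=0$, and its reports show a spurious fault with probability $\epsilon$. The second has $\ell_t=n$ with probability $\epsilon$ and $\ell_t=0$ otherwise, with exact reports. A read of length $n$ always faults. In both cases the reports are therefore IID Bernoulli$(\epsilon)$, whatever the layouts.

A read of length $n$ leaks $\frac1{2n}\sum_ig_i(g_i-1)\ge(1/\rho-1)/2$ chunks in expectation. For every layout, the two expected damages thus sum to at least

$$2\lambda\rho+\frac\epsilon{2\rho}-\frac\epsilon2\ge2\sigma\sqrt\epsilon-\frac\epsilon2.$$

The first optimum is $\lambda/n$. The second is at most $\sigma\sqrt{2\epsilon}+\lambda/n$, by using $\lceil n\sqrt{\epsilon/(2\lambda)}\rceil$ balanced guards. Since $\sigma\ge4$ and $n\ge8\sigma/\sqrt\epsilon$, the two regrets sum to at least

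$$N\sigma\sqrt\epsilon\,\Big(2-\sqrt2-\frac18-\frac14\Big)\ge\frac{N\sigma\sqrt\epsilon}5 .$$

**Part (d).** Split the horizon into $T=\lceil N/(\tau+1)\rceil$ blocks of at most $\tau+1$ cycles. Draw one length from $P_\pm$ for each block, and delay every report maximally. Each layout is independent of the length of its own block, so its expected excess damage is $\mathbb E_\pm\Delta_\pm(d_t)$.

The $T$ lengths together have divergence at most $240\delta^2T$. Given the lengths and layouts, the faults carry no further information. With $\delta=T^{-1/2}/20$, inequality (9) holds in every cycle. One of the two attacks therefore forces regret at least

$$c\sigma N/\sqrt T\ge c\sigma\sqrt{N\min(\tau+1,N)}.\qquad∎$$
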